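# Sets of Divergence for Fourier Representations of Spectral Densities with Power-Law Autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which frequencies the Fourier series of a spectral density can diverge when the autocovariances satisfy $\gamma(h)\sim ch^{2d-1}$ and the density is continuous away from the origin. Let $0<d<1/4$, and consider a gauge $t^{4d}w(1/t)$ with $w\ge1$ non-decreasing. We prove that every subset of $(0,\pi)$ which is null for this gauge lies in the divergence set of such a process if and only if $w(u)$ grows faster than every power of $\log u$. In particular, the largest possible Hausdorff dimension of the divergence set is $4d$, and divergence can be prescribed on any set of smaller dimension. However, there is a compact set of zero $4d$-dimensional Hausdorff measure on which it cannot be prescribed.

## 1 Introduction

A stationary sequence is usually said to have long memory with parameter $d\in(0,1/2)$ when its autocovariances behave like $h^{2d-1}$ at infinity, or when its spectral density behaves like $|\theta|^{-2d}$ at the origin. The autocovariances are then not summable, so the Fourier series of the spectral density is at best conditionally convergent.

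Vidril [Vid26] constructed a Gaussian process with non-summable autocovariances for which this series diverges almost everywhere. Its autocovariances are far from a power law. At the other extreme, the series converges at every non-zero frequency when the autocovariances follow a power law with a quasi-monotone slowly varying factor; see [PT17] and Section 5 of [Vid26].

This article concerns the situation in between. We assume only that $\gamma(h)\sim ch^{2d-1}$ and that the spectral density is continuous on $(0,\pi]$. By Carleson's theorem [Car66] and localization, the series converges almost everywhere. Our question is the following: *how small must a set of frequencies be to guarantee that the series of some such process diverges on all of it?*

Without a condition on the coefficients, the answer is classical. Kahane and Katznelson [KK66] showed that every Lebesgue null set is a set of divergence for a continuous function, and Buzdalin [Buz70] obtained this for real functions.

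Decay of the coefficients reduces the possible sets. The capacity theorems of Beurling [Beu40] and of Salem and Zygmund [SZ46] imply that, for $d<1/4$, the divergence set has dimension at most $4d$. In the opposite direction, Galstyan [Gal85] constructed everywhere divergent Fourier series whose coefficients decay as fast as Carleson's theorem allows. These functions are necessarily unbounded. Aubry [Aub06] and Bayart and Heurteaux [BH11] found the dimension of the sets on which the partial sums of an $L^p$ function or of a continuous function can grow at a given rate. We know of no analogue of the Kahane–Katznelson theorem in which continuity and a power bound on each coefficient are imposed together.

The natural guess is that Lebesgue measure should be replaced by $4d$-dimensional Hausdorff measure. We show that this is false, and that it remains false when the gauge $t^{4d}$ is multiplied by any fixed power of $\log(1/t)$. It becomes true as soon as the gauge is multiplied by a monotone factor which dominates all these powers.

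Section 2 states the result. Section 3 constructs a process whose series diverges on a prescribed set, and Section 4 constructs a set on which this is impossible. Section 5 discusses the scope of the theorem. Four lemmas are proved in Appendix A.

## 2 Exceptional Sets of Frequencies

All processes are real-valued and second-order stationary. For a process with autocovariances $\gamma$ and spectral density $f$, the symmetric partial Fourier sums of $f$ are
$$T_n(\theta)=\frac1{2\pi}\sum_{|h|\le n}\gamma(h)\,\mathrm e^{\mathrm ih\theta}.$$

**Definition 2.1.** A set $E\subset(0,\pi)$ is *$d$-exceptional* if there is a process such that $\gamma(h)\sim ch^{2d-1}$ for some $c>0$, the spectral density is continuous on $(0,\pi]$, and $(T_n(\theta))$ diverges for every $\theta\in E$.

**Definition 2.2.** Let $w\colon(0,\infty)\to[1,\infty)$ be non-decreasing, and put
$$\varphi(t)=t^{4d}\,w(1/t).\tag{2.1}$$
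A set is *$\varphi$-null* if it has countable covers by intervals $I$ with $\sum\varphi(|I|)$ arbitrarily small.

When $\varphi$ is a Hausdorff gauge, this means that the set has zero $\varphi$-Hausdorff measure. Since $\varphi(st)\le s^{4d}\varphi(t)$ for $s\ge1$, the notion is invariant under dilations, and the intervals may be taken dyadic.

Our reference model is the FARIMA$(0,d,0)$ process. Its spectral density is $f_0(\theta)=(2\pi)^{-1}|2\sin(\theta/2)|^{-2d}$, and its autocovariances satisfy $\gamma_0(h)\sim c_dh^{2d-1}$ with $c_d>0$ ([BD91], Section 13.2).

**Theorem 2.3.** *Let $0<d<1/4$, and let $w$ and $\varphi$ be as in Definition 2.2. Every $\varphi$-null subset of $(0,\pi)$ is $d$-exceptional if and only if*
$$\lim_{u\to\infty}\frac{\log w(u)}{\log\log u}=+\infty.\tag{2.2}$$
*More precisely:*

*(a) Suppose that (2.2) holds. Let $E\subset(0,\pi)$ be $\varphi$-null and let $\eta>0$. There is a centered stationary Gaussian process such that $f-f_0$ is continuous on $[-\pi,\pi]$, $|f-f_0|\le\eta$,*
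$$\gamma(h)=\gamma_0(h)\Big(1+O\Big(\frac1{\log h}\Big)\Big),\qquad\text{and}\qquad\sup_n|T_n(\theta)|=\infty\ \text{ for all }\theta\in E.$$

*(b) Suppose that (2.2) fails. There are a compact $\varphi$-null set $E_0\subset(0,\pi)$ and a probability measure $\sigma_0$ on $E_0$ with the following property. If $\gamma(h)=O(h^{2d-1})$ and $f$ is bounded on a neighbourhood of $E_0$, then $(T_n(\theta))$ converges for $\sigma_0$-almost every $\theta$.*

**Corollary 2.4.** *Let $0<d<1/4$. The largest Hausdorff dimension of a $d$-exceptional set is $4d$. Every subset of $(0,\pi)$ of dimension less than $4d$ is $d$-exceptional, but some compact set of zero $4d$-dimensional Hausdorff measure is not.*

Both parts of the theorem come from the same constraint. A bound on every Fourier coefficient forces the high-frequency part of a function to have mean close to zero along long arithmetic progressions. On a suitable Cantor set, successive frequency blocks therefore behave like martingale differences. For a bounded function their variances are summable, and this gives (b). To prove (a), we build the function as a martingale and arrange that it converges uniformly.

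## 3 Construction of the Process

**Notation 3.1.** Put $\alpha=4d\in(0,1)$ and $x=\theta/(2\pi)$. We work with $1$-periodic functions and write
$$e(x)=\mathrm e^{2\pi\mathrm ix},\qquad\hat g(h)=\int_0^1g(x)e(-hx)\,dx,\qquad S_tg(x)=\sum_{|h|\le t}\hat g(h)e(hx),\qquad S^*g=\sup_t|S_tg|.$$
Fix $a$ and $b$ with $\alpha<a<b<1$. In this section, $C$ denotes constants depending only on $\alpha$, $a$ and $b$.

**Proposition 3.2.** *Assume (2.2), and let $E\subset(0,1/2)$ be $\varphi$-null. There is a real continuous $1$-periodic function $g$, vanishing on $[1/2,1]$, such that $\hat g(h)=O(|h|^{\alpha/2-1}/\log|h|)$ and $S^*g=\infty$ on $E$.*

### 3.1 Preliminary lemmas

The three lemmas of this subsection are proved in Appendix A. The first gives a cover whose intervals are not too concentrated.

**Lemma 3.3.** *If $E\subset[0,1]$ is $\varphi$-null, there is a family $\mathcal I$ of distinct closed dyadic intervals such that:*

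1. *each point of $E$ lies in infinitely many members of $\mathcal I$;*
2. *$\sum_{I\in\mathcal I}\varphi(|I|)<\infty$;*
3. *an interval $B$ of length at least $s$ meets at most $C(|B|/s)^a$ members of length $s$.*

The second produces a bounded function with a large Hilbert transform. Taking the logarithm of an analytic function for this purpose is the idea of [KK66], and Lemma 1 of Karagulyan [Kar16] is a compactly supported version. We also need smoothness and control near the endpoints of an interval.

Put $d\omega=dt/(t(1-t))$ on $(0,1)$, and $\tilde\xi(x)=\mathrm{p.v.}\int\xi(t)(t-x)^{-1}dt$. A *$\Delta$-set* is a non-empty finite union of closed subintervals of $(0,1)$, each of length at least $\Delta$.

**Lemma 3.4.** *Let $\Lambda\ge1$, and let $V$ be a $\Delta$-set with $\Lambda\omega(V)\le2^{-11}$. There is a $\Delta$-set $V'$ which contains the closed $\Delta$-neighbourhood of $V$ and satisfies $\omega(V')\le2^{11}\Lambda\omega(V)$. There is also a smooth function $\xi\colon\mathbb R\to[0,1]$, supported in $V'$, such that*
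$$|\xi'|\le C\Delta^{-1},\qquad|\xi''|\le C\Delta^{-2},\qquad\tilde\xi(x)\ge\log\Lambda\quad\text{if }\operatorname{dist}(x,V)\le\Delta.$$

The third detects large partial sums locally. For $x\in\mathbb R$ and $D,M>0$, put
$$Lg=L_{x,D,M}\,g=\int_{-D}^Dg(x+y)\Big(1-\frac{|y|}D\Big)\frac{\sin2\pi My}{\pi y}\,dy.$$
An affine change of variable turns such a functional into another one of the same form.

**Lemma 3.5.**

1. *If $g$ is continuous and $1$-periodic, then $|Lg|\le S^*g(x)$.*
2. *If $g$ is Lipschitz on $[x-D,x+D]$, then $|Lg|\le|g(x)|+D\operatorname{Lip}(g)$.*
3. *Let $x\in(0,1)$ and $D=\min(x,1-x)$. Let $\xi$ be given by Lemma 3.4. Let $M$ and $M'$ be positive integer multiples of a number $N\ge\Delta^{-1}\log(\mathrm e/\Delta)$. Then $|L\xi|\le C$ and*
$$\Big|L\big[\xi\sin(2\pi M'\cdot)\big]-\mathbf 1_{\{M=M'\}}\frac{\cos2\pi Mx}{2\pi}\,\tilde\xi(x)\Big|\le C.$$

### 3.2 A random tree of intervals

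Let $\mathcal I$ be given by Lemma 3.3. Since $\sum|I|^b<\infty$, almost every point $z$ satisfies $\operatorname{dist}(z,I)\ge|I|^b$ for all but finitely many $I\in\mathcal I$. Such points are not in $E$. Choose an increasing sequence $(z_i)_{i\in\mathbb Z}$ of them, with limits $0$ and $1/2$.

It suffices to construct, for each $Q_0=[z_i,z_{i+1}]$, a function supported in $Q_0$ which satisfies Proposition 3.2 for $E\cap Q_0$. Indeed, a sum of sufficiently small positive multiples of these functions is continuous and has the required decay. Its partial sums are unbounded on $E$ by Riemann's localization principle. From now on, $Q_0$ is fixed.

**Parameters.** Put
$$\kappa=(1-a)(1-b),\qquad A=6/\kappa,\qquad H=(9+3A)/\kappa,\qquad K=H+3+3A.$$
Define $\nu_0=0$ and $\nu_{r+1}=\min\{\nu_r+1,\ (6K)^{-1}\log_2w(2^{r+1})\}$. Then
$$0\le\nu_{r+1}-\nu_r\le1,\qquad2^{6K\nu_r}\le w(2^r),\qquad\nu_r/\log r\to\infty,\tag{3.1}$$
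where the last property follows from (2.2).

For $m\ge1$, put $\varepsilon_m=2^{-m}$ and $k_m=4^{m+1}$. By (3.1), for all large $n_0$ there are integers $0=r_1<r_2<\cdots$ such that
$$n_0+\nu_r\ge13Kk_m^2+k_m\big(4\log_2(r+2)+1\big)\qquad\text{for all }r\ge r_m.\tag{3.2}$$
In particular, $\sum_r2^{-(n_0+\nu_r)/2}\le1$. The generations $r_m\le r<r_{m+1}$ of the tree form *stage $m$*. We take $n_0$ large enough to absorb the constants $C$ where needed below.

**Nodes.** The nodes of each generation are finitely many closed intervals which partition $Q_0$. A node $Q$ of generation $r$ carries a counter $Z(Q)\ge0$, a value $c(Q)\in\mathbb R$, a threshold $\ell(Q)>0$, and a status, *open* or *finished*. We put
$$n(Q)=n_0+\nu_r+Z(Q),$$
and we maintain the two properties
$$2^{-3An(Q)}\le\frac{\ell(Q)}{|Q|}\le2^{-An(Q)},\tag{3.3}$$
$$\operatorname{dist}(I,\partial Q)\ge|I|^b|Q|^{1-b}\qquad\text{for all }I\in\mathcal I\text{ with }|I|<\ell(Q).\tag{3.4}$$
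The root $Q_0$ has $Z=0$ and $\ell=2^{-An_0}|Q_0|$. It satisfies (3.4) when $n_0$ is large.

At the first generation of each stage, every node is declared open and its value is reset to $0$. Counters are never reset. The rules below will give $n(Q)\le n(Q')\le2n(Q)$ for each child $Q'$ of $Q$. Apart from the draw (3.6), all choices are made by fixed deterministic rules.

**Subdivision.** Let $Q$ be a node. Write
$$n=n(Q),\qquad\lambda=2^{-(H+3)n}|Q|,\qquad\ell'=2^{-3An}\lambda=2^{-Kn}|Q|.$$
Note that $\ell'\le\ell(Q)$. Call a point $z$ *good* if $\operatorname{dist}(z,I)\ge|I|^b\lambda^{1-b}$ for all $I\in\mathcal I$ with $|I|<\ell'$. This kind of condition is borrowed from Nazarov, Treil and Volberg [NTV03].

The endpoints of $Q$ are good by (3.4). By Lemma 3.3, the points of an interval of length $\lambda/4$ which are not good have measure at most
$$C\sum_{s<\ell',\ s\text{ dyadic}}(\lambda/s)^as^b\lambda^{1-b}\le C\lambda\,2^{-3A(b-a)n}<\lambda/4.$$
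We can therefore cut $Q$ at good points into children whose lengths lie in $[\lambda/4,\lambda]$. Each child receives the threshold $\ell'$, and then satisfies (3.3) and (3.4).

We say that $I\in\mathcal I$ is *assigned* to $Q$ if $I\subset Q$ and $\ell'\le|I|<\ell(Q)$. By (3.4), every $I$ which meets $Q_0$ and is shorter than $\ell(Q_0)$ is assigned to exactly one node.

A node is *active* if it is open and some interval is assigned to it. If $Q$ is not active, we put $g_Q=0$, and its children inherit its counter, value and status.

**The perturbation at an active node.** Let $Q$ be active in stage $m$, and write $\varepsilon=\varepsilon_m$, $k=k_m$ and $c=c(Q)$. We use the affine coordinate in which $Q=[0,1]$. Put $\Delta=2^{-Hn}$, and let $V_0$ be the closed $\Delta$-neighbourhood of the union of the intervals assigned to $Q$. We claim that $V_0$ is a $\Delta$-set and that
$$\omega(V_0)\le2^{-5n}.\tag{3.5}$$

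An assigned interval has length $s\in[2^{-Kn},2^{-An}]$ and lies at distance $\rho\ge s^b$ from $\{0,1\}$. Since $H-bK\ge6$, we have $\rho\ge2\Delta$. Its neighbourhood is therefore contained in $(0,1)$ and has $\omega$-measure at most $C(s+\Delta)/\rho$. For a given $s$ and a given dyadic range of $\rho$, there are at most $C(\rho/s)^a$ such intervals. Summing over $\rho$ and then over $s$ gives
$$\omega(V_0)\le C\sum_s\Big(1+\frac\Delta s\Big)s^\kappa\le C2^{-\kappa An}+C2^{(3+3A-\kappa K)n}\le C2^{-6n},$$
which proves (3.5).

Put $J=\lfloor n/k\rfloor$. Apply Lemma 3.4 successively, $J$ times with $\Lambda=2^k$ and then once with $\Lambda=2^n$. This gives sets $V_0\subset V_1\subset\dots\subset V_{J+1}$ and functions $\xi_j$ supported in $V_j$. The applications are legitimate, because $k\ge11$ gives $\omega(V_j)\le2^{2kj-5n}\le2^{-3n}$ for $j\le J$. We also get $\omega(V_{J+1})\le2^{-n}$.

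Put $N=2^n/\Delta$. Let $N_j=N$ for even $j$ and $N_j=3N$ for odd $j$. Define
$$\psi_j(x)=\frac\varepsilon2\big(\sin2\pi N_jx+\sin4\pi N_jx\big),$$
$$p_0=0,\qquad p_j=\xi_j(\psi_j-c)\quad(1\le j\le J),\qquad q=\frac kn\,\xi_{J+1}\psi_{J+1}.$$
Given the past, and independently for the active nodes of a generation, we draw
$$g_Q=\begin{cases}p_j-2p_{j-1}&\text{with probability }2^{-j}\quad(\text{type }j,\ 1\le j\le J),\\[2pt]\pm q-p_J&\text{with probability }2^{-J-1}\text{ for each sign}\quad(\text{type }J+1).\end{cases}\tag{3.6}$$
The expectation telescopes, so **$g_Q$ has conditional mean zero at every point**.

If the type is $j$, a child of $Q$ is declared finished when it meets $V_{j-1}$, and open otherwise. Its value is $c+g_Q(z)$, where $z$ is its midpoint. Its counter is $Z(Q)+J/(6K)$ if the type is $J+1$, and $Z(Q)$ otherwise.

In (3.6), the term $p_j$ creates large partial sums on $V_{j-1}$ and moves the current value towards $[-\varepsilon,\varepsilon]$. The term $-2p_{j-1}$ restores the mean. It may move the value outwards, but only on $V_{j-1}$, where nothing more is added during this stage. Only the rare type $J+1$ can move the value outwards on an open child, and the counter makes each such move smaller than the previous one.

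Let $G_r$ be the sum of the functions $g_Q$ over the nodes of generation $r$, written in the original coordinate. Put $g=\sum_rG_r$.

### 3.3 Continuity, divergence and decay

*Proof (Proposition 3.2).* The first two steps hold for every outcome of the draws.

**Step 1: continuity.** Follow a branch within stage $m$. After a draw of type $J+1$, the parameter $n$ increases by at least $J/(6K)\ge n/(12Kk)$. By (3.2), the sum of $k/n$ over all such draws is therefore at most
$$\frac{k(1+12Kk)}{n_0+\nu_{r_m}}\le1.$$
Now consider an open child of an active node. If the type is $j\le J$, then $p_{j-1}$ vanishes on the child. Its value is $(1-\xi_j(z))c+\xi_j(z)\psi_j(z)$, which has modulus at most $\max(|c|,\varepsilon)$. If the type is $J+1$, then $p_J$ vanishes on the child, and its value has modulus at most $|c|+\varepsilon k/n$.

It follows that $|c|\le2\varepsilon$ at all open nodes. Hence $|g_Q|\le9\varepsilon$, and all values computed during the stage have modulus at most $11\varepsilon$. In the original coordinate, we also have
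$$\operatorname{Lip}(g_Q)\le\frac{2^{(H+2)n(Q)}}{|Q|},\qquad\int|g_Q|\le9\cdot2^{-n(Q)}|Q|.\tag{3.7}$$
Thus $g_Q$ oscillates by at most $2^{-n(Q)}$ on each child. For $r_m\le r<r_{m+1}$, we obtain
$$\|G_{r_m}+\dots+G_r\|_\infty\le11\varepsilon_m+\sum_{i=r_m}^r2^{-n_0-\nu_i}.$$
So $\sum G_r$ converges uniformly, and its partial sums are bounded by $12$. Each $G_r$ is continuous, and hence so is $g$.

**Step 2: divergence.** Let $x\in E\cap Q_0$. Only finitely many intervals are assigned in each stage. Hence, for arbitrarily large $m$, the point $x$ lies in an interval assigned to a node of stage $m$.

If that node is open, it is active and $x$ lies in its set $V_0$. If it is finished, then $x$ lies in a child which was declared finished by an active node of the same stage. In both cases, there is an active node $Q$ of stage $m$, of some type $j$, such that $\operatorname{dist}(x,V_{j-1})\le\Delta$ in the coordinate of $Q$.

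We work in this coordinate. Choose $M\in\{N_j,2N_j\}$ with $|\cos2\pi Mx|\ge1/2$, which is possible because $\cos2t=2\cos^2t-1$. Let $L=L_{x,D,M}$ with $D=\min(x,1-x)$, so that $L$ involves only values on $Q$. The frequency $M$ does not occur in $\psi_{j-1}$. For every type, Lemmas 3.4 and 3.5 give
$$|Lg_Q|\ge\frac{\log2}{8\pi}\,\varepsilon_mk_m-C.$$

Let $r$ be the generation of $Q$. The function $\sum_{i<r}G_i$ is bounded by $12$. By (3.7), its Lipschitz constant on $Q$, in the coordinate of $Q$, is at most $\sum_i2^{-n_0-\nu_i}\le1$. By Lemma 3.5, it contributes at most $13$ to $|Lg|$.

Next let $i>r$. A node $P\subset Q$ of generation $i$ has length at most $1/M$ and satisfies $n(P)\ge n(Q)$. The kernel of $L$ is bounded by $CM/(1+M|y|)$, and this bound varies by a factor of at most $2$ on $P$. By (3.7),
$$|LG_i|\le C\log(2+M)\max_P2^{-n(P)}\le Cn(Q)\max_P2^{-n(P)}\le C2^{-(n_0+\nu_i)/2}.$$
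These bounds have sum at most $C$. Therefore
$$S^*g(x)\ge|Lg|\ge\frac{\log2}{8\pi}\,2^{m+2}-C,$$
and $S^*g(x)=\infty$.

**Step 3: decay of the coefficients.** Put
$$Y=\sum_{Q\text{ active}}2^{2Kn(Q)}|Q|^\alpha\log^3(1/|Q|).$$
We first show that $\mathbb EY<\infty$.

Fix an interval $I\in\mathcal I$ contained in $Q_0$, and follow the branch containing its midpoint, going left in case of a tie. Let $Z_I$ be the supremum of the counters on this branch. At generation $r$, the quantity $2^{3KZ}$ changes only if the node is active. It is then multiplied by $2^{J/2}$ with conditional probability $2^{-J}$, and is unchanged otherwise. Since $J\ge4\log_2(r+2)$ by (3.2),
$$\mathbb E\,2^{3KZ_I}\le\prod_{r\ge0}\big(1+(r+2)^{-2}\big)\le2.$$

If $I$ is assigned to a node $Q$ of generation $r$, then $2^{-Kn(Q)}|Q|\le|I|\le|Q|\le2^{-r}$. By (3.1), the term of $Y$ indexed by $Q$ is at most
$$2^{3Kn(Q)}|I|^\alpha\log^3(1/|I|)\le2^{3Kn_0}\,2^{3KZ_I}\,|I|^\alpha w(1/|I|)^{1/2}\log^3(1/|I|).$$
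By (2.2), $\log^3u=O(w(u)^{1/2})$. Every active node has an assigned interval, and no interval is assigned twice. So $\mathbb EY$ is bounded by a multiple of $\sum\varphi(|I|)$, which is finite.

Now fix $h\ge3$. By (3.7) and an integration by parts, each active node satisfies
$$|\hat g_Q(h)|\le\beta_Q:=2^{Kn(Q)}\min(|Q|,1/h),$$
and $\beta_Q$ is known before the draw at $Q$. For $0<t\le1/2$, we have
$$\min(t,1/h)^2\le C\,\frac{h^{\alpha-2}}{\log^3h}\,t^\alpha\log^3(1/t),$$
as one sees by treating $t\le1/h$ and $t>1/h$ separately. Thus, on the event $\{Y\le y\}$,
$$\sum_{Q\text{ active}}\beta_Q^2\le v:=Cy\,h^{\alpha-2}(\log h)^{-3}.$$

A centered real variable $X$ with $|X|\le\beta$ satisfies $\mathbb E\,\mathrm e^{sX}\le\mathrm e^{s^2\beta^2/2}$ for all real $s$ [Hoe63]. Hence
$$\exp\Big(s\sum\operatorname{Re}\hat g_Q(h)-\frac{s^2}2\sum\beta_Q^2\Big),$$
with the sums taken over the active nodes up to generation $r$, is a supermartingale in $r$. Fatou's lemma and Markov's inequality give
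$$\mathbb P\big(|\operatorname{Re}\hat g(h)|>2\sqrt{v\log h},\ Y\le y\big)\le2h^{-2}.$$
The same holds for the imaginary part. Applying the Borel–Cantelli lemma for each integer $y$, we find that $\hat g(h)=O(h^{\alpha/2-1}/\log h)$ almost surely. Any such outcome proves the proposition. $\square$

*Proof (Theorem 2.3 (a)).* Apply Proposition 3.2 to $E/(2\pi)$, and put
$$f(\theta)=f_0(\theta)+\delta\Big(g\Big(\frac\theta{2\pi}\Big)+g\Big(-\frac\theta{2\pi}\Big)\Big).$$
Since $f_0$ has a positive lower bound, we may choose $\delta>0$ so small that $f>0$ and $|f-f_0|\le\eta$. The function $f$ is even and integrable, so it is the spectral density of a centered stationary Gaussian process. Its autocovariances are
$$\gamma(h)=\gamma_0(h)+4\pi\delta\operatorname{Re}\hat g(h),$$
which gives the stated asymptotics. Near any point of $E$, the function $f_0$ is smooth and $g(-\theta/2\pi)$ vanishes. By localization, $(T_n(\theta))$ is unbounded at that point. $\square$

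## 4 A Small Set on Which Divergence Cannot Be Prescribed

We keep Notation 3.1. All other symbols are defined afresh, and constants may now depend on the fixed parameters of the construction, but not on $n$. We use two classical results.

* **The weighted Carleson–Hunt inequality** ([Car66], [Hun68], [HY74]; see also [GMS05]). If $v$ is a Muckenhoupt $A_2$ weight on the circle, then $\int(S^*F)^2v\le C\int|F|^2v$, where $C$ depends only on a bound for the $A_2$ constant of $v$. This applies in particular to $A_1$ weights, which are those whose mean over each interval is at most a constant times their infimum over that interval.
* **The large sieve** [Mon78]. If the points $z_i$ are $l$-separated modulo $1$ and $h$ runs over $U$ consecutive integers, then $\sum_i|\sum_hc_he(hz_i)|^2\le(U+l^{-1})\sum_h|c_h|^2$.

For a measure $\sigma$, let $\sigma^*(t)$ be the supremum of the masses of the intervals of length $t$. The following standard estimate is proved in Appendix A.

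**Lemma 4.1.** *Suppose that $|\hat g(h)|\le|h|^{\alpha/2-1}$ for $h\ne0$. For $M\ge1$, put $O_M=\max_{M\le t\le2M}|S_tg-S_Mg|$. Then every probability measure $\sigma$ on the circle satisfies*
$$\int O_M^2\,d\sigma\le CM^\alpha\sigma^*(1/M).$$

### 4.1 The measure

Suppose that (2.2) fails. Then $w(u_i)\le(\log u_i)^p$ for some $p\ge1$ and some sequence $u_i\to\infty$. Put $j_i=\lfloor(\log u_i)^{1/3}\rfloor$. After passing to a subsequence, $j_1\ge2$ and $j_{i+1}\ge2j_i$. Let $(J_n)_{n\ge1}$ be the non-decreasing sequence in which each $j_i$ is repeated $j_i$ times. Then
$$n\le2J_n,\qquad\sum J_n^{-1}=\infty,\qquad\sum J_n^{-2}<\infty,\qquad w\big(\exp(J_n^3)\big)\le(2J_n)^{3p}.\tag{4.1}$$
Choose successively integers $q,q',q''$ with
$$q\alpha\ge3p+6,\qquad q'(1-\alpha)\ge q,\qquad q''\ge2q'+2,\qquad q''\Big(\frac1\alpha-1\Big)\ge\frac4\alpha+q+q'+3.$$
Starting from a large integer $N_1$, put
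$$P_n=J_n^{q'},\qquad m_n=J_{n+1}^{q''},\qquad N_{n+1}=2J_nP_nm_nN_n,$$
and define $\rho_n$, $\delta_n$, $s_n$ and $M_n$ by
$$N_n\rho_n^\alpha=J_n^4,\qquad\delta_n=\frac{\rho_n}{J_n^q},\qquad s_n=\frac{\delta_n}{P_nm_n},\qquad M_n=\frac{P_n}{\rho_n}.$$
Since $\rho_{n+1}/\rho_n\le(J_{n+1}^4/m_n)^{1/\alpha}$, the last condition on $q''$ gives
$$8\rho_{n+1}\le s_n\le1/M_n.\tag{4.2}$$

Generation $n$ consists of $N_n$ disjoint closed intervals of length $2\rho_n$. For large $N_1$, the first generation fits inside $[1/8,3/8]$. An interval of generation $n$ with centre $x$ is refined in three steps.

1. Cut it at the points $x\pm\rho_n(j/J_n)^q$, $0\le j\le J_n$, into $2J_n$ *cells*. The two central cells form its *core*, which has length $2\delta_n$.
2. Cut each cell into $P_n$ equal *pieces*.
3. Cut each piece into $m_n$ equal parts. Their midpoints are the centres of the intervals of generation $n+1$.

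Each part has length at least $s_n$. So the new centres are $s_n$-separated, and by (4.2) each new interval lies in the interior of its part. Let $\sigma$ be the probability measure which gives mass $1/N_n$ to every interval of generation $n$.

Let $E$ be the set of points which lie in a core of generation $n$ for infinitely many $n$. Under $\sigma$, these events are independent and have probabilities $1/J_n$. Hence $\sigma(E)=1$.

On the other hand, $\log(1/\delta_n)\le Cn\log J_n\le J_n^3$ for large $n$. By (4.1),
$$N_n\varphi(2\delta_n)\le CJ_n^{4-q\alpha+3p}\le CJ_n^{-2}.$$
This is summable, so $E$ is $\varphi$-null.

### 4.2 Convergence almost everywhere for this measure

**Proposition 4.2.** *If $g$ is bounded and $\hat g(h)=O(|h|^{\alpha/2-1})$, then $S_tg$ converges $\sigma$-almost everywhere.*

*Proof.* We may assume that $|\hat g(h)|\le|h|^{\alpha/2-1}$ for $h\ne0$. Put
$$F_n=S_{M_n}g-S_{1/\rho_n}g,\qquad R_n=S_{1/\rho_{n+1}}g-S_{M_n}g.$$
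Let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$. Let $\mathbb E_n$ be the conditional expectation under $\sigma$ given the piece of generation $n$.

**Step 1: the blocks $R_n$ are negligible.** By the separation of the centres, $\sigma^*(t)\le(t/s_n+2)/N_{n+1}$. Moreover,
$$s_nN_{n+1}\ge J_n^{4-q}\rho_n^{1-\alpha}\ge J_n^4M_n^{\alpha-1}.$$
Hence
$$M^\alpha\sigma^*(1/M)\le J_n^{-4}(M_n/M)^{1-\alpha}+2J_{n+1}^{-4}(M\rho_{n+1})^\alpha.$$
We apply Lemma 4.1 to the values $M=2^iM_n\le1/\rho_{n+1}$, $i\ge0$, and sum two geometric series. This gives
$$\|S^*R_n\|_\sigma\le CJ_n^{-2}.\tag{4.3}$$

**Step 2: $F_n$ is almost constant on the pieces.** On a piece $B$ of generation $n$, both $F_n$ and $S^*F_n$ oscillate by at most $o_B=\int_BS^*(F_n')$. We have $|B|\le\rho_n/P_n$ and $\sigma(B)\le1/(P_nN_n)$. The Cauchy–Schwarz and Carleson–Hunt inequalities give
$$\sum_B\sigma(B)\,o_B^2\le\frac{C\rho_n}{P_n^2N_n}\|F_n'\|_2^2\le\frac{C\rho_nM_n^{1+\alpha}}{P_n^2N_n}\le CJ_n^{-4}.\tag{4.4}$$
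In particular, $\|F_n-\mathbb E_nF_n\|_\sigma\le CJ_n^{-2}$.

**Step 3: $F_{n+1}$ has almost zero mean on the pieces.** Write $m=m_n$. Consider the pieces of generation $n$ whose cells occupy a given one of the $2J_n$ positions. They have a common length $l$, and their left endpoints $z_B$ are $l$-separated.

The restrictions of $\sigma$ to the intervals of generation $n+1$ are translates of each other. Therefore the mean of $F_{n+1}$ on such a piece $B$ has the form
$$\sum_{|h|\le M_{n+1}}a_h\,\Phi(h)\,e(hz_B),\qquad\Phi(h)=\frac1m\sum_{i=0}^{m-1}e\Big(\frac{ihl}m\Big),$$
where $a_h$ does not depend on $B$ and $|a_h|\le|\hat F_{n+1}(h)|\le\rho_{n+1}^{1-\alpha/2}$.

Split the sum into the blocks $\{h:k\le hl<k+1\}$, $k\in\mathbb Z$. Each block has at most $2/l$ elements, and on it $|\Phi|\le C/(1+\operatorname{dist}(k,m\mathbb Z))$. By the large sieve, its contribution has $\ell^2$ norm over $B$ at most
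$$\frac{C\rho_{n+1}^{1-\alpha/2}}{l\,\big(1+\operatorname{dist}(k,m\mathbb Z)\big)}.$$
Only the blocks with $|k|\le M_{n+1}l+1$ occur, and $M_{n+1}l\ge m$ by (4.2). These bounds therefore have sum at most
$$C\rho_{n+1}^{1-\alpha/2}M_{n+1}\frac{\log m}m=CP_{n+1}\rho_{n+1}^{-\alpha/2}\,\frac{\log m}m.$$
Each piece has mass $m/N_{n+1}$. Summing over the $2J_n$ positions and using $q''\ge2q'+2$, we obtain
$$\|\mathbb E_nF_{n+1}\|_\sigma^2\le\frac{CJ_nP_{n+1}^2\log^2m}{m\,J_{n+1}^4}\le CJ_{n+1}^{-4}.\tag{4.5}$$

**Step 4: a martingale bounded in $L^2$.** For $n\ge2$, the functions $D_n=\mathbb E_nF_n-\mathbb E_{n-1}F_n$ are martingale differences. By (4.1) and (4.3)–(4.5),
$$\sum_{n\ge2}\big(\|F_n-D_n\|_\sigma+\|S^*R_n\|_\sigma\big)<\infty.\tag{4.6}$$
The average of $S_tg$ over the integers $\lceil M_n\rceil\le t<2\lceil M_n\rceil$ is a de la Vallée Poussin mean, so it is bounded by $3\|g\|_\infty$. By (4.2), it differs from $S_{M_n}g$ by at most $S^*R_n$. Thus the sequence
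$$S_{M_n}g=S_{1/\rho_2}g+\sum_{i=2}^nF_i+\sum_{i=2}^{n-1}R_i$$
is bounded in $L^2(\sigma)$. By (4.6), so is the martingale $\sum_{i=2}^nD_i$. This martingale converges almost everywhere, and $\sum\|D_n\|_\sigma^2<\infty$. Using (4.6) again, we conclude that
$$S_{M_n}g\ \text{ converges }\sigma\text{-almost everywhere},\qquad\sum_n\|F_n\|_\sigma^2<\infty.\tag{4.7}$$

**Step 5: the partial sums inside $F_n$.** Let $\sigma_n$ be the measure obtained by spreading the $\sigma$-mass of each cell of generation $n$ uniformly over that cell. It gives each piece the same mass as $\sigma$ does. By (4.4), replacing $\sigma$ by $\sigma_n$ changes the $L^2$ norms of $F_n$ and $S^*F_n$ by at most $CJ_n^{-2}$.

Let $X_n$ be the set of centres of generation $n$, and put
$$v(x)=\bigg(\frac{\min\{\rho_n,\max\{\delta_n,\operatorname{dist}(x,X_n)\}\}}{\rho_n}\bigg)^{1/q-1}.$$
The $j$-th cell from a centre has length comparable to $\rho_nj^{q-1}J_n^{-q}$, and on it $v$ is comparable to $(j/J_n)^{1-q}$. So on the intervals of generation $n$, the density of $\sigma_n$ is comparable to $v/(N_n\rho_n)$. Outside these intervals, $v=1$.

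The weight $v$ is in $A_1$, with a constant depending only on $q$. Indeed, $X_n$ is $2\rho_n$-separated. On intervals shorter than $\rho_n$, the $A_1$ condition is the usual one for a truncated power with exponent in $(-1,0)$. On longer intervals, the mean of $v$ is at most $Cq$, while $v\ge1$.

Since $\|F_n\|_2^2\le C\rho_n^{1-\alpha}$, the weighted Carleson–Hunt inequality gives
$$\int(S^*F_n)^2d\sigma_n\le\frac C{N_n\rho_n}\int|F_n|^2v\le C\int|F_n|^2d\sigma_n+CJ_n^{-4}.$$
Hence $\|S^*F_n\|_\sigma\le C\|F_n\|_\sigma+CJ_n^{-2}$, which is square-summable by (4.7). Together with (4.3), this shows that $S^*F_n$ and $S^*R_n$ tend to zero $\sigma$-almost everywhere. The convergence in (4.7) therefore extends to all partial sums. $\square$

*Proof (Theorem 2.3 (b)).* Choose a compact set $E_1\subset E$ with $\sigma(E_1)>0$. Put $E_0=2\pi E_1$, and let $\sigma_0$ be the image of the normalized restriction of $\sigma$ to $E_1$.

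Given the process, choose a smooth periodic function $\chi$ which equals $1$ near $E_1$ and is supported where $f(2\pi x)$ is bounded. Then $g(x)=\chi(x)f(2\pi x)$ is bounded. Since $\hat\chi$ decays rapidly, $\hat g(h)=O(|h|^{\alpha/2-1})$. Proposition 4.2 and localization give (b).

In particular, $E_0$ is not $d$-exceptional. Together with (a), this proves the equivalence in the theorem. $\square$

*Proof (Corollary 2.4).* The upper bound is the consequence of [SZ46] mentioned in the introduction, and it also follows from Lemma 4.1. If the divergence set, which is a Borel set, had dimension greater than $\alpha$, Frostman's lemma would give a probability measure on it with $\sigma^*(t)\le Ct^{\alpha'}$ for some $\alpha'>\alpha$. Then $\sum_iO_{2^i}$ would be finite $\sigma$-almost everywhere, a contradiction.

Next take $w(u)=\exp\sqrt{\log_+u}$, which satisfies (2.2). Every countable union of sets of dimension less than $4d$ is then $\varphi$-null, and hence $d$-exceptional. Some of these unions have dimension exactly $4d$. The last assertion is part (b) with $w=1$. $\square$

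## 5 Discussion

The processes of Theorem 2.3 (a) have long memory in both the time domain and the spectral domain, with asymptotically constant slowly varying factors. Their expected periodograms are Fejér means of $f$, so they converge to $f$ uniformly on compact subsets of $(0,\pi]$. In contrast, the rectangular lag-window estimator built from unbiased autocovariance estimates has expectation $T_n(\theta)$. At every frequency of $E$, its bias is unbounded as the truncation lag grows.

The logarithm in (2.2) enters the two proofs through the number of scales. In Section 3, the rare draws must have summable probabilities along a branch. This requires $n\ge Ck_m\log r$ at generation $r$, and costs a power of $\log(1/|I|)$ whose exponent grows with the stage. In Section 4, any fixed power of the logarithm is absorbed by choosing $q$ large.

The restriction $d<1/4$ means that $\alpha<1$. For $1/4\le d<1/2$, every subset of $(0,\pi)$ of dimension less than $1$ is $d$-exceptional. To see this, apply Proposition 3.2 with an exponent $\alpha$ between that dimension and $1$, and add the resulting function to $f_0$ as before. We have not determined whether all Lebesgue null sets are $d$-exceptional in this range.

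Finally, Theorem 2.3 characterizes gauges and not individual exceptional sets. Part (b) also makes no claim about spectral densities which are unbounded near $E_0$.

## References

[Aub06] J.-M. Aubry, On the rate of pointwise divergence of Fourier and wavelet series in $L^p$, *J. Approx. Theory* 138 (2006), 97–111.

[BD91] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, 2nd ed., Springer, 1991.

[Beu40] A. Beurling, Ensembles exceptionnels, *Acta Math.* 72 (1940), 1–13.

[BH11] F. Bayart and Y. Heurteaux, Multifractal analysis of the divergence of Fourier series: the extreme cases, arXiv:1110.5478.

[Buz70] V. V. Buzdalin, Unbounded divergence of Fourier series of continuous functions, *Mat. Zametki* 7 (1970), 7–18.

[Car66] L. Carleson, On convergence and growth of partial sums of Fourier series, *Acta Math.* 116 (1966), 135–157.

[Gal85] S. Galstyan, On everywhere divergent trigonometric Fourier series with rapidly decreasing coefficients, *Math. USSR-Sb.* 50 (1985), 151–161.

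[GMS05] L. Grafakos, J. M. Martell and F. Soria, Weighted norm inequalities for maximally modulated singular integral operators, *Math. Ann.* 331 (2005), 359–394.

[Hoe63] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[Hun68] R. A. Hunt, On the convergence of Fourier series, in *Orthogonal Expansions and their Continuous Analogues*, Southern Illinois Univ. Press, 1968, 235–255.

[HY74] R. A. Hunt and W.-S. Young, A weighted norm inequality for Fourier series, *Bull. Amer. Math. Soc.* 80 (1974), 274–277.

[Kar16] G. A. Karagulyan, On exceptional sets of Hilbert transform, arXiv:1611.07692.

[KK66] J.-P. Kahane and Y. Katznelson, Sur les ensembles de divergence des séries trigonométriques, *Studia Math.* 26 (1966), 305–306.

[Mon78] H. L. Montgomery, The analytic principle of the large sieve, *Bull. Amer. Math. Soc.* 84 (1978), 547–567.

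[NTV03] F. Nazarov, S. Treil and A. Volberg, The $Tb$-theorem on non-homogeneous spaces, *Acta Math.* 190 (2003), 151–239.

[PT17] V. Pipiras and M. S. Taqqu, *Long-Range Dependence and Self-Similarity*, Cambridge Univ. Press, 2017.

[SZ46] R. Salem and A. Zygmund, Capacity of sets and Fourier series, *Trans. Amer. Math. Soc.* 59 (1946), 23–41.

[Vid26] V. Vidril, Fourier representations of spectral densities in long-memory processes, arXiv:2605.20041.

## A Appendix: Technical Proofs

### A.1 Proof of Lemma 3.3

The union of a sequence of dyadic covers with summable $\varphi$-sums is a family $\mathcal J$ with properties 1 and 2. Fix $a_0\in(\alpha,a)$. For a dyadic interval $B\subset[0,1]$, put
$$\mu(B)=\sum_{I\in\mathcal J,\ I\subset B}|I|^{a_0}<\infty.$$
For $I\in\mathcal J$, let $I^*$ maximize $\mu(B)/|B|^a$ among the dyadic intervals $B$ with $I\subset B\subset[0,1]$. Let $\mathcal I$ be the set of all the intervals $I^*$. By maximality,
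$$\frac{\mu(I^*)}{|I^*|^a}\ge|I|^{a_0-a}\ge|I^*|^{a_0-a}.$$
The first inequality shows that $|I^*|\to0$ as $|I|\to0$, which gives property 1.

The two inequalities together give $\mu(I^*)\ge|I^*|^{a_0}$. Since $w$ is non-decreasing,
$$\sum_{B\in\mathcal I}\varphi(|B|)\le\sum_{B\text{ dyadic}}\mu(B)|B|^{\alpha-a_0}w(1/|B|)\le\sum_{I\in\mathcal J}|I|^{a_0}w(1/|I|)\sum_{B\supset I}|B|^{\alpha-a_0}\le C\sum_{I\in\mathcal J}\varphi(|I|).$$
This is property 2.

Finally, if a member $I^*$ of length $s$ lies in a dyadic interval $B$, then $\mu(I^*)\ge\mu(B)(s/|B|)^a>0$. So $B$ contains at most $(|B|/s)^a$ such members. The members of length $s$ which meet an arbitrary interval of length at least $s$ lie in a bounded number of dyadic intervals of length comparable to that interval. This gives property 3. $\square$

### A.2 Proof of Lemma 3.4

For a $\Delta$-set $U$, let $U^+$ be its closed $2\Delta$-neighbourhood. We first show that
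$$\omega(U)\le1/5\quad\Longrightarrow\quad U^+\subset(0,1)\ \text{ and }\ \omega(U^+)\le25\,\omega(U).\tag{A.1}$$
Let $T$ be a component of $U$, at distance $\rho$ from $\{0,1\}$. Then $\omega(T)\ge|T|/(\rho+|T|)$, so $|T|\le\rho/4$. Hence $T^+$ has length at most $5|T|$ and lies at distance at least $\rho/2$ from $\{0,1\}$. It follows that $\omega(T^+)\le20|T|/\rho\le25\,\omega(T)$, which proves (A.1).

Put $W=V^+$, so that $\Lambda\omega(W)\le25\cdot2^{-11}$, and define
$$R(z)=1+\Lambda\int_W\frac{dt}{t-z}.$$
This function has positive imaginary part in the upper half-plane. On each component of $\mathbb R\setminus W$ it is real and increasing. It exceeds $1$ to the left of $W$, and $R(1)\ge1/2$. Thus $W'=W\cup\{t\notin W:R(t)\le0\}$ is a $\Delta$-set, obtained by extending each component of $W$ to the right.

Let $\xi_0(t)=\pi^{-1}\arg R(t+\mathrm i0)\in[0,1]$. Almost everywhere, it equals $1$ on $W'\setminus W$ and $0$ outside $W'$. We have
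$$\log R(z)=\int\frac{\xi_0(t)}{t-z}\,dt,\tag{A.2}$$
because both sides vanish at infinity and their imaginary parts are bounded harmonic functions with the same boundary values. Evaluating (A.2) at $0$ and at $1$ gives
$$\int\xi_0\,d\omega=\log R(0)-\log R(1)\le2\Lambda\omega(W).$$
Hence $\omega(W')\le3\Lambda\omega(W)\le1/5$. By (A.1), the set $V'=(W')^+$ is a $\Delta$-set with $\omega(V')\le1875\,\Lambda\omega(V)$.

In the interior of $W$, we have $\operatorname{Im}R(t+\mathrm i0)=\pi\Lambda$. Taking real parts in (A.2) gives $\tilde\xi_0=\log|R|\ge\log\Lambda$ almost everywhere on $W$.

Let $\xi$ be the convolution of $\xi_0$ with a fixed smooth probability density, rescaled to have support in $[-\Delta,\Delta]$. The support and derivative bounds are immediate. If $\operatorname{dist}(x,V)\le\Delta$, then $\tilde\xi(x)$ is an average of $\tilde\xi_0$ over $[x-\Delta,x+\Delta]\subset W$, so it is at least $\log\Lambda$. $\square$

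### A.3 Proof of Lemma 3.5

Put $\tau(y)=(1-|y|/D)_+$. The kernel of $L$ has Fourier transform $\Psi=\mathbf 1_{[-M,M]}*\hat\tau$, where $\hat\tau$ is an even probability density. So $\Psi$ is even, takes values in $[0,1]$, is $O(h^{-2})$, and has variation at most $1$ on $[0,\infty)$. For continuous periodic $g$, summation by parts gives
$$Lg=\sum_h\Psi(h)\hat g(h)e(hx)=\sum_{n\ge0}\big(\Psi(n)-\Psi(n+1)\big)S_ng(x).$$
This proves assertion 1. Assertion 2 follows by writing $g(x+y)=g(x)+(g(x+y)-g(x))$, since $L1=\Psi(0)\in[0,1]$.

For assertion 3, write $\xi(x+y)=\xi(x)+y\,u(y)$. The term $\xi(x)$ contributes at most $1$ in both cases. We have $|u|\le C/\Delta$ and $|u'(y)|\le C\min(\Delta^{-2},(\Delta|y|)^{-1})$. So $u\tau$ has total variation at most $C\Delta^{-1}\log(\mathrm e/\Delta)\le CN$, and
$$\Big|\int u(y)\tau(y)e(ty)\,dy\Big|\le C\qquad\text{for }|t|\ge N.\tag{A.3}$$
This gives $|L\xi|\le C$. The contribution of $y\,u(y)$ to $L[\xi\sin(2\pi M'\cdot)]$ is
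$$\frac1{2\pi}\int u(y)\tau(y)\Big[\cos2\pi\big(M'x+(M'-M)y\big)-\cos2\pi\big(M'x+(M'+M)y\big)\Big]dy.$$
By (A.3), it differs by at most $C$ from $\mathbf 1_{\{M=M'\}}(2\pi)^{-1}\cos(2\pi Mx)\int u\tau$.

Since $\tau$ is even, $\int u\tau=\mathrm{p.v.}\int\xi(x+y)\tau(y)\,dy/y$. For $t=x+y\in(0,1)$, we have $t(1-t)\le D+|y|$. Therefore
$$\Big|\tilde\xi(x)-\int u\tau\Big|\le\int\frac{\xi(x+y)}{\max(D,|y|)}\,dy\le2\,\omega(V')\le2,$$
which completes the proof. $\square$

### A.4 Proof of Lemma 4.1

Let $\mathcal V$ be a de la Vallée Poussin kernel with $\hat{\mathcal V}=1$ on $[-2M,2M]$ and $|\mathcal V(y)|\le CM(1+M|y|)^{-2}$ for $|y|\le1/2$. Each difference $S_tg-S_Mg$ with $M\le t\le2M$ is reproduced by convolution with $\mathcal V$. Hence $O_M\le|\mathcal V|*O_M$, and $O_M^2\le C|\mathcal V|*O_M^2$ by the Cauchy–Schwarz inequality.

The decay of the kernel gives $\||\mathcal V|*\sigma\|_\infty\le CM\sigma^*(1/M)$. The Carleson–Hunt inequality gives $\|O_M\|_2^2\le CM^{\alpha-1}$. Combining these bounds,
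$$\int O_M^2\,d\sigma\le C\,\big\||\mathcal V|*\sigma\big\|_\infty\,\|O_M\|_2^2\le CM^\alpha\sigma^*(1/M).\qquad\square$$
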